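# Activized Learning with Arbitrary Labels: The Relabeling Dimension

Claude

*Autonomous unpublished manuscript*

## Introduction

An activizer turns any passive learner into an active learner that needs a vanishing fraction of its labels. Hanneke [7, 8] proved that one exists for every binary class of finite VC dimension. Many learning problems have richer labels, such as real numbers, strings, or an unbounded set of categories, and it is natural to ask how far his theorem reaches. One might expect it to hold for every PAC learnable class.

We show that this expectation is false, and we find the combinatorial condition that replaces it. We introduce the *relabeling dimension*, which equals the VC dimension for two labels, and prove the following.

- Every class of finite relabeling dimension has an activizer. This holds for arbitrary label spaces and for every bounded loss with a relaxed triangle inequality. It includes noise-free regression with any bounded class of finite pseudo-dimension.
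- No weaker restriction on the finite patterns of a class suffices. If the dimension is infinite, some class built from those patterns has no activizer.
- In particular, there is a PAC learnable multiclass problem on which passive learning has rate $1/n$ and no active learner has rate $o(1/n)$.

The model is as follows. The instance space $\mathcal X$ and the label space $\mathcal Y$ are standard Borel spaces, and $\mathbb C$ is a set of measurable functions $\mathcal X\to\mathcal Y$. A finite labeled sequence is *realizable* if some member of $\mathbb C$ agrees with it. We assume that the realizable sequences of each length form an analytic set. This holds for every class with a Borel parametrization, and it makes the events below universally measurable.

The loss $\ell:\mathcal Y^2\to[0,1]$ is measurable, symmetric and zero on the diagonal. For some $K\ge1$ it satisfies
$$\ell(y,y'')\le K\big(\ell(y,y')+\ell(y',y'')\big).$$
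Examples are the 0-1 loss, and $|y-y'|^p$ on $[0,1]$ for any $p>0$. For a distribution $\mathcal D$ and a target $h^*\in\mathbb C$, both unknown, put $er(h)=\mathbb E_{X\sim\mathcal D}\,\ell(h(X),h^*(X))$.

The examples $X_1,X_2,\ldots$ are i.i.d. from $\mathcal D$, and $L_m$ denotes the first $m$ of them with their true labels. A passive algorithm $\mathcal A_p$ maps a labeled sequence to a predictor. An active algorithm with budget $n$ sees the examples unlabeled and may adaptively request at most $n$ labels.

**Definition 1.** *An algorithm achieves* **label complexity** *$\Lambda$ if its expected error is at most $\epsilon$ whenever its budget (or, for a passive algorithm, its sample size) is at least $\Lambda(\epsilon,h^*,\mathcal D)$.*

We suppress the arguments $h^*$ and $\mathcal D$. They stay fixed in all asymptotic statements.

**Definition 2** (after [7]). *A meta-algorithm $\mathcal A_a$ is an* **activizer** *for $\mathbb C$ if, whenever a passive algorithm $\mathcal A_p$ achieves $\Lambda_p$, the active algorithm $\mathcal A_a(\mathcal A_p,\cdot)$ achieves some $\Lambda_a$ with the following properties for all $h^*$ and $\mathcal D$. If $\Lambda_p(\epsilon)$ is at most polylogarithmic in $1/\epsilon$, so is $\Lambda_a(\epsilon)$. If $\mathrm{polylog}(1/\epsilon)\ll\Lambda_p(\epsilon)<\infty$, then $\Lambda_a(c\epsilon)=o(\Lambda_p(\epsilon))$ for some constant $c$.*

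For two labels, Balcan, Hanneke and Wortman [4] obtained such a guarantee with $\mathcal D$ known, and Hanneke [7, 8] removed that assumption. Yang and Hanneke [15] treated uniform label noise. Hanneke, Karbasi, Moran and Velegkas [9] showed that the optimal active rate of a binary class is arbitrarily fast, exponential, $o(1/n)$ or arbitrarily slow, so that it is never $1/n$. It is remarked in [8] that the results there extend to multiclass classification, and we do not claim the case of finitely many labels as new. With infinitely many labels, passive PAC learnability is characterized by the DS dimension [5, 6]. We know of no earlier activizer theorem in that setting or for regression losses.

We keep the outer structure of [7], which infers labels, runs the passive algorithm on several samples, and compares the outputs. The inference rule and its analysis are new. They are based on the one-inclusion graph of [6, 11].

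## An Activizer for Arbitrary Labels

Two labelings of the same points are *neighbors at $x$* if they differ at $x$ and nowhere else.

**Definition 3.** *The class $\mathbb C$* **relabels** *a finite set $S\subseteq\mathcal X$ if there are functions $f_\sigma\in\mathbb C$, one for each sequence $\sigma$ of distinct points of $S$ (including the empty sequence), such that for every $x\in S$ not in $\sigma$, the restrictions of $f_\sigma$ and $f_{\sigma x}$ to $S$ are neighbors at $x$. The* **relabeling dimension** *$\mathrm{RD}(\mathbb C)$ is the supremum of the sizes of such sets.*

In other words, starting from one labeling, we can change the labels one at a time in any order without leaving the class. The new labels may depend on the order. Every subset of a relabeled set is relabeled. With two labels, the definition is ordinary shattering.

Two familiar dimensions bound this one. A *pseudo-cube* on $S$ is a nonempty finite set of labelings in which each member has a neighbor at every point of $S$. The *DS dimension* is the largest size of a set on which $\mathbb C$ realizes a pseudo-cube [6]. The *graph dimension* is the largest size of a set having a labeling that members of $\mathbb C$ match on exactly any prescribed subset [12]. Directly from the definitions,
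$$\text{DS dimension}\ \le\ \mathrm{RD}\ \le\ \text{graph dimension}.$$

*Regression.* Let $\mathbb C$ be real-valued with pseudo-dimension $p$. The pattern $(\mathbb 1[h(x_i)=y_i])_{i\le k}$ is determined by the patterns for $h(x_i)\ge y_i$ and for $h(x_i)>y_i$. By Sauer's lemma it takes at most $(k+1)^{2p}$ values, so the graph dimension and RD are finite. This covers, for instance, ReLU networks of any fixed architecture [2].

*Partial concepts.* Take a class of partial binary concepts of VC dimension $d$, such as halfspaces with a fixed margin on the unit ball of $\ell_2$ [1]. Following [1, 6], let each concept output its own name wherever it is undefined. Suppose $S$ is relabeled. Each $f_\sigma$ with $|\sigma|\le|S|-2$ has neighbors at two different points. It therefore shows no name on $S$, since that name would persist in one of the neighbors. These binary labelings shatter $|S|-2$ points, so $\mathrm{RD}\le d+2$. The graph dimension can be infinite even when $d=0$: take the concepts equal to $+1$ on a finite subset of $\mathbb N$ and undefined elsewhere.

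The binary argument in [7] uses the fact that if $S$ is shattered under both labels of $x$, then $S\cup\{x\}$ is shattered. For relabeling, this reasoning supplies only the orders in which $x$ comes first. We use a different quantity, attached to the labeled sample itself.

Call a labeled sequence **$(0,\theta)$-mobile** if it is realizable. Call it **$(j+1,\theta)$-mobile** if it is realizable and, for at least $\theta$ indices $i$, changing the $i$th label alone can produce a $(j,\theta)$-mobile sequence. Mobility does not depend on the order of the sequence, and it is preserved when $j$ or $\theta$ is decreased.

The idea is as follows. Fix a small $\eta$, and suppose that true samples of size $m$ are typically $(j,\eta m)$-mobile but not $(j+1,\eta m)$-mobile. Then at all but an $\eta$ fraction of the points, the true label is the only one that keeps the sample $(j,\eta m)$-mobile. We infer a label when it is unique in this sense, and request it otherwise. A wrong inference requires a true sample that fails to be $(j,\eta m)$-mobile. This is exponentially unlikely, because mobility passes from very large samples to their random subsamples. Finite relabeling dimension guarantees that a suitable $j$ exists.

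Fix an enumeration of all *rules* $(j,\eta,\eta')$, where $j\ge0$ is an integer and $0<\eta<\eta'<1$ are rational. Let $B_1,\ldots,B_b$ be labeled blocks, each of length $b$.

- The rule *passes* if every block is $(j,\eta'b)$-mobile.
- A block $B$ *decides* $x$ as $y$ if $y$ is the only label for which $B$ followed by $(x,y)$ is $(j,\eta(b+1))$-mobile.
- The rule labels $x$ using the first block that decides it. If there is none, $x$ is *undecided*.

> **Meta-Algorithm 1**
> Input: passive algorithm $\mathcal A_p$, budget $n$
>
> 0. Put $b=\lfloor\sqrt{n/3}\rfloor$ and $M=\lceil\log_2 (n+1)\rceil$.
> 1. Request the first $b^2$ labels and split these examples into $b$ blocks. Call the next $Mn$ examples the *pool*.
> 2. For $R=1,\ldots,M$:
> 3. $\quad$ Among the first $n$ rules, take the first that passes and leaves at most $n/(3\cdot2^R)$ of the first $Rn$ pool examples undecided.
> 4. $\quad$ Label these $Rn$ examples by that rule, requesting the undecided labels. If no rule qualifies, label them arbitrarily.
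> 5. $\quad$ Let $h_R$ be the output of $\mathcal A_p$ on this labeled sequence.
> 6. Return $\mathrm{Select}(h_1,\ldots,h_M)$.

> **Subroutine Select**
>
> 0. Put $t=\lfloor n/(3M^2)\rfloor$. For each pair of candidates $g,h$:
> 1. $\quad$ Read $\lceil2ne^{\sqrt n}\rceil$ fresh examples, keeping each $x$ with probability $\ell(g(x),h(x))$.
> 2. $\quad$ If fewer than $t$ are kept, say that each candidate *beats* the other.
> 3. $\quad$ Otherwise request the labels $y$ of the first $t$ kept. Say that $h$ beats $g$ if $\ell(h(x),y)\le\ell(g(x),y)$ on at least half of them, and likewise with the roles exchanged.
> 4. Return a candidate that beats the largest number of others.

The blocks, the pool and Select each use at most $n/3$ labels. The algorithm does not need the value of $\mathrm{RD}(\mathbb C)$, and the number of unlabeled examples it reads depends only on $n$.

**Theorem 1.** *If $\mathrm{RD}(\mathbb C)<\infty$, then Meta-Algorithm 1 is an activizer for $\mathbb C$. More precisely, for every $\mathcal D$, $h^*\in\mathbb C$ and $R\in\mathbb N$, there are $C,\beta>0$ such that for every $\mathcal A_p$ and $n$, the output $\hat h_n$ satisfies*
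$$\mathbb E\,er(\hat h_n)\le49K^4\,\mathbb E\,er(\mathcal A_p(L_{Rn}))+Ce^{-\beta\sqrt n}.\tag{1}$$

For the proof, fix $\mathcal D$ and $h^*$. Put $a_0=1$ and, for $j\ge1$,
$$a_j=\limsup_{m\to\infty}\frac1m\max\{\theta:L_m\text{ is }(j,\theta)\text{-mobile}\}.$$
By the Hewitt–Savage zero-one law, each $a_j$ is almost surely constant. The sequence $a_j$ is nonincreasing.

We will unfold mobility into a tree. Suppose a sequence $L$ of length $N$ is $(J,\alpha N+J)$-mobile. Apply the definition $J$ times, discarding at each step the indices already changed. This gives a tree of *paths* $\pi$, each a sequence of at most $J$ distinct indices, and realizable sequences $L^\pi$ with the following properties:

- $L^\emptyset=L$.
- Every path of length less than $J$ has at least $\alpha N$ one-step extensions $\pi i$.
- $L^{\pi i}$ differs from $L^\pi$ exactly in its $i$th label.

Call this a *$(J,\alpha)$-tree* for $L$.

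**Lemma 1.** *If $\mathrm{RD}(\mathbb C)<\infty$, then $a_j\to0$.*

*Proof.* Fix $\alpha\in(0,1)$. Put $k=\mathrm{RD}(\mathbb C)+1$ and $\gamma=1/(6\,k!)$. Choose $I$ with $(1+\gamma)^I>1/\alpha$, and put $J=k^I$. We show that for large $N$, no sequence of length $N$ has a $(J,\alpha)$-tree. This gives $a_J\le\alpha$.

Suppose there is such a tree. For $1\le s\le J-|\pi|$, let $\mathrm{Reach}(\pi,s)$ be the set of last entries of the paths that extend $\pi$ by between $1$ and $s$ steps. Let
$$\varphi(s)=\min_{|\pi|\le J-s}|\mathrm{Reach}(\pi,s)|.$$
Since $\alpha N\le\varphi(s)\le N$, some $s\in\{1,k,\ldots,k^{I-1}\}$ satisfies $\varphi(ks)\le(1+\gamma)\varphi(s)$. Let $\pi_0$ attain $\varphi(ks)$, and put $W=\mathrm{Reach}(\pi_0,ks)$. If $\pi$ extends $\pi_0$ by at most $(k-1)s$ steps, then
$$\mathrm{Reach}(\pi,s)\subseteq W,\qquad|\mathrm{Reach}(\pi,s)|\ge\varphi(s)\ge(1-\gamma)|W|.\tag{2}$$

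Draw $i_1,\ldots,i_k$ independently and uniformly from $W$. We try to define a path $\pi(\sigma)$ for each sequence $\sigma$ of distinct elements of $\{1,\ldots,k\}$. Start with $\pi(\emptyset)=\pi_0$. If $\pi(\sigma)$ is defined, $u\notin\sigma$, and $i_u\in\mathrm{Reach}(\pi(\sigma),s)$, let $\pi(\sigma u)$ be the lexicographically first extension of $\pi(\sigma)$ by between $1$ and $s$ steps that ends in $i_u$.

The path $\pi(\sigma)$ depends only on the draws $i_v$ with $v\in\sigma$. Hence, for each pair $(\sigma,u)$:

- By (2), the probability that $\pi(\sigma)$ is defined and $\pi(\sigma u)$ is not is at most $\gamma$.
- The probability that $\pi(\sigma u)$ is defined and contains some $i_v$ with $v\notin\sigma u$ is at most $kJ/(\alpha N)$.

There are fewer than $3\,k!$ pairs. So for large $N$, some outcome avoids all these events.

For this outcome, the indices added between $\pi(\sigma)$ and $\pi(\sigma u)$ include $i_u$ and no other $i_v$. For $v\notin\sigma u$ we have just arranged this. For $v\in\sigma$, the index $i_v$ already occurs in $\pi(\sigma)$, and paths have no repeats. Functions realizing the sequences $L^{\pi(\sigma)}$ therefore relabel the points at positions $i_1,\ldots,i_k$. These $k$ points are distinct, since each can be changed without changing the others. This contradicts the choice of $k$. ∎

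**Lemma 2.** *Let $j\ge0$ and $0<\eta<1$.*

*(i) If $\eta>a_j$, the probability that $L_m$ is $(j,\eta m)$-mobile tends to zero.*

*(ii) If $\eta<a_j$, the probability that $L_m$ is not $(j,\eta m)$-mobile is $e^{-\Omega(m)}$.*

*Proof.* Part (i) follows from the definition of $a_j$. Part (ii) is trivial for $j=0$, so let $j\ge1$ and fix $\alpha\in(\eta,a_j)$.

First take any sequence $L$ of length $N\ge m$ with a $(j,\alpha)$-tree, and draw $m$ of its indices without replacement. Fix $r<j$ of the draws, in some order, and condition on their values. If these values form a path $\pi$, then at least an $\alpha$ fraction of the remaining indices extend $\pi$. By Hoeffding's inequality for sampling without replacement, the probability that fewer than $\eta m$ of the other draws extend $\pi$ is at most $e^{-(\alpha-\eta)^2m}$. This holds for all $m$ above a threshold depending only on $j,\alpha,\eta$.

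A union bound shows that, except with probability $jm^je^{-(\alpha-\eta)^2m}$, every path of length less than $j$ inside the subsample has at least $\eta m$ extensions inside it. In that case, downward induction on $|\pi|$ shows that for each path $\pi$ inside the subsample, the restriction of $L^\pi$ is $(j-|\pi|,\eta m)$-mobile. In particular, the subsample of $L$ is $(j,\eta m)$-mobile.

Now fix such an $m$. Let $U_N$ be the fraction of the $m$-element subsamples of $L_N$ that are not $(j,\eta m)$-mobile. By the strong law for U-statistics with a bounded kernel [14], $U_N$ converges almost surely to the probability in (ii). Since $\alpha<a_j$, almost surely $L_N$ has a $(j,\alpha)$-tree for infinitely many $N$. For those $N$ we have $U_N\le jm^je^{-(\alpha-\eta)^2m}$, so the limit obeys the same bound. ∎

Call an event *rare* if its probability is $O(e^{-\beta\sqrt n})$ for some $\beta>0$.

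**Lemma 3.** *Suppose $a_j\to0$, and fix $R$. Outside a rare event, Step 4 labels all $Rn$ examples correctly.*

*Proof.* Since $a_j\to0$, we can choose a positive rational $\eta<1/(15R\,2^R)$ that differs from every $a_j$. There are then $j$ and a rational $\eta'$ with
$$a_{j+1}<\eta<\eta'<a_j.$$
We first show that the rule $\rho=(j,\eta,\eta')$ qualifies in Step 3, outside a rare event. By Lemma 2(ii), its failure to pass is rare.

Put $\theta=\eta(b+1)$. A block followed by a fresh, correctly labeled example has the law of $L_{b+1}$. If the block does not decide this example, then either the sequence is not $(j,\theta)$-mobile, or changing its last label can produce a $(j,\theta)$-mobile sequence. The first event has probability $o(1)$ by Lemma 2(ii). Unless the sequence is $(j+1,\theta)$-mobile, fewer than $\theta$ of its indices admit such a change. By exchangeability and Lemma 2(i), the second event therefore has probability at most
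$$\eta+\mathbb P\big(L_{b+1}\text{ is }(j+1,\theta)\text{-mobile}\big)=\eta+o(1).$$

So for large $n$, the set that one block leaves undecided has expected $\mathcal D$-measure at most $2\eta$. By Markov's inequality and the independence of the blocks, with probability at least $1-2^{-b}$ some block leaves measure at most $4\eta$ undecided. The pool is independent of the blocks. By Hoeffding's inequality, outside a rare event at most $5\eta Rn<n/(3\cdot2^R)$ of the $Rn$ examples are undecided. Thus $\rho$ qualifies.

For large $n$, the algorithm then uses $\rho$ or an earlier rule. These rules form a finite set that does not depend on $n$. Consider any one of them, say $(i,\zeta,\zeta')$.

- Suppose $\zeta<a_i$. A block can decide $x$ wrongly only if that block followed by $(x,h^*(x))$ is not $(i,\zeta(b+1))$-mobile. By Lemma 2(ii) and a union bound over the $b$ blocks and $Rn$ examples, a wrong decision is rare.
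- Suppose $\zeta\ge a_i$. Then $\zeta'>a_i$. By Lemma 2(i), for large $n$ the rule passes with probability at most $2^{-b}$.

A union bound over the finite set of rules finishes the proof. ∎

**Lemma 4.** *Outside a rare event, the output of Select has error at most $49K^4\min_Rer(h_R)+8K^3e^{-\sqrt n}$. The probability bound does not depend on the candidates.*

*Proof.* We first show that, outside a rare event, all pairs satisfy
$$h\text{ beats }g\quad\Longrightarrow\quad er(h)\le7K^2er(g)+Ke^{-\sqrt n}.\tag{3}$$
Put $\Delta=\mathbb E\,\ell(g(X),h(X))$, so that $er(h)\le K(\Delta+er(g))$. If $\Delta\le e^{-\sqrt n}$, the conclusion of (3) holds.

Otherwise, by a Chernoff bound, at least $t$ examples are kept except with probability $e^{-n/4}$. The kept examples are i.i.d. from the distribution $Q$ with density $\ell(g(x),h(x))/\Delta$ relative to $\mathcal D$. Let
$$A=\{x:\ell(h(x),h^*(x))\le\ell(g(x),h^*(x))\}.$$
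If $Q(A)<1/3$, then $h$ wins the vote with probability at most $e^{-t/18}$. Suppose instead that $Q(A)\ge1/3$. On $A$ we have $\ell(g(x),h(x))\le2K\ell(g(x),h^*(x))$, so $\Delta/3\le2K\,er(g)$, and hence $er(h)\le7K^2er(g)$. A union bound over the pairs proves (3), since $t=\Omega(n/\log^2n)$.

In every pair, at least one candidate beats the other. The returned candidate $h$ beats every other candidate $g$, either directly or through one intermediate candidate. Otherwise $g$ would beat $h$ and everything that $h$ beats, contradicting the choice of $h$. Applying (3) at most twice gives the bound. ∎

*Proof of Theorem 1.* Fix $R$, and take $n$ large enough that $M\ge R$. By Lemmas 1 and 3, outside a rare event $h_R$ is the output of $\mathcal A_p$ on $Rn$ correctly labeled i.i.d. examples. Errors are at most $1$, so Lemma 4 gives (1). Enlarging $C$ covers small $n$.

Let $\Lambda_a$ be the least label complexity achieved by the active algorithm. By (1), for every $R$ there is a constant $C_R$ such that, for $\epsilon<1/2$,
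$$\Lambda_a(50K^4\epsilon)\le\Lambda_p(\epsilon)/R+C_R\log^2(1/\epsilon).$$
Taking $R=1$ gives the first requirement of Definition 2. Since $R$ is arbitrary, the second holds whenever $\Lambda_p(\epsilon)$ is finite and $\omega(\log^2(1/\epsilon))$. ∎

**Remark.** Theorem 1 extends to countable unions of classes of finite relabeling dimension. Let each rule also name the class in which mobility is computed. If every $L_m$ is almost surely realizable in the named class, Lemmas 1 and 2 apply to that class unchanged. If not, the probability that a block is realizable tends to zero, so passing is rare. The proof of Lemma 3 goes through, with $\rho$ naming a class that contains $h^*$.

**Corollary 1.** *Let $\mathcal Y$ be countable and let $\ell$ be the 0-1 loss. If $\mathrm{RD}(\mathbb C)<\infty$, then one active algorithm achieves $\Lambda_a(\epsilon,h^*,\mathcal D)=o(1/\epsilon)$ for all $\mathcal D$ and all $h^*\in\mathbb C$.*

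*Proof.* By Theorem 1, it suffices to have a passive learner with expected error $O(1/m)$. Such a learner exists whenever the DS dimension $d$ is finite. This is due to Pabbaraju [13], building on [6, 10], and we recall the argument for completeness.

Let $H$ be a nonempty finite set of realizable labelings of $m$ points. On any set $S$ of more than $d$ of these points, $H|_S$ contains no pseudo-cube. Its members can therefore be listed so that each has no later neighbor at some point $x$. The indicators of agreeing with that member on $S\setminus\{x\}$ form a triangular system, so they span all real functions on $H|_S$. By induction on $|S|$, the space $\mathbb R^H$ has a basis of functions that each depend on at most $d$ coordinates.

An *$x$-line* is a class of labelings in $H$ that agree off $x$. If there are $n_x$ such lines, then at most $n_x$ basis functions ignore coordinate $x$. Hence $\sum_x(|H|-n_x)\le d|H|$. At most $2(|H|-n_x)$ labelings have a neighbor at $x$, so some labeling has neighbors at no more than $2d$ points. Remove such labelings one at a time, and award each line to its last remaining member. Every labeling then wins all but at most $2d$ of its lines.

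Compactness extends this assignment to the countable set of all realizable labelings, with some lines possibly unawarded. Taking the lexicographically least assignment makes the choice measurable. Apply it to the distinct training and test points, listed in a fixed order, and predict with the winner of the line determined by the training labels. A test point seen in training receives its known label. By exchangeability, the expected error from $m-1$ examples is at most $2d/m$. ∎

## A Matching Obstruction

The Remark shows that a particular class can have an activizer even though its dimension is infinite. For instance, every countable class has one. What a combinatorial dimension records is which finite patterns occur in a class, so we ask which restrictions on those patterns guarantee an activizer.

**Definition 4.** *A class $\mathbb C'$, possibly on other instance and label spaces, is* **locally contained** *in $\mathbb C$ if for any finitely many points $x'_i$ and functions $h'_u\in\mathbb C'$, there are points $x_i$ and functions $h_u\in\mathbb C$ such that, for all $i,u,v$,*
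$$h'_u(x'_i)=h'_v(x'_i)\iff h_u(x_i)=h_v(x_i).$$

Passing to a locally contained class cannot increase the relabeling dimension or the DS dimension. Both are witnessed by finitely many equalities and inequalities of this kind.

**Theorem 2.** *Suppose $\mathrm{RD}(\mathbb C)=\infty$. There are a class $\mathbb C'$ with countably many labels that is locally contained in $\mathbb C$, a distribution $\mathcal D$, and a family of targets in $\mathbb C'$ such that, under the 0-1 loss:*

*(i) one passive algorithm has expected error $O(1/m)$ for every target in the family;*

*(ii) for every active algorithm, some target in the family gives $\mathbb E\,er(\hat h_n)>1/(100n)$ for infinitely many $n$.*

*In particular, $\mathbb C'$ has no activizer.*

Hiding a small region at each of infinitely many scales is an idea used in [4], and extracting one hard target from a random one follows [3]. Here the regions at all scales must be hidden in a common set of positive measure, using only patterns that occur in $\mathbb C$.

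*Proof.* Let $\Omega=\{1,\ldots,5\}^{\mathbb N}$, with the uniform product measure $\mathcal D$. A *cylinder of depth $k$* fixes the first $k$ digits. A *history* is a finite or infinite sequence $(T_1,T_2,\ldots)$ of disjoint cylinders in which $T_k$ has depth $k$. Since $\sum_k5^{-k}=1/4$, there are always at least $\frac34 5^k$ choices for $T_k$ given its predecessors.

*The class.* We construct Borel functions $g_\tau:\Omega\to\{0,1,2,\ldots\}$, indexed by the finite histories, that form a class locally contained in $\mathbb C$ and satisfy
$$g_\emptyset\equiv0,\qquad g_{\tau T}(x)\ne g_\tau(x)\iff x\in T.\tag{4}$$

For each $q$, take a set of $5^q$ points relabeled by $\mathbb C$, with witnesses $f_\sigma$. Identify these points with the cylinders of depth $q$, and let $p_q(x)$ be the point whose cylinder contains $x$. Given a history $\tau$ of length at most $q$, list the depth-$q$ cylinders inside $T_1$, then those inside $T_2$, and so on, each group in lexicographic order. This gives a sequence $\sigma$, and we put $f^q_\tau=f_\sigma$. Whenever $\tau T$ has length at most $q$, the functions $f^q_{\tau T}$ and $f^q_\tau$ differ at $p_q(x)$ exactly when $x\in T$. For longer histories put $f^q_\tau=f^q_\emptyset$.

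To pass to a limit in $q$, we record only which labels are equal. Enumerate the finite histories as $\tau_0=\emptyset,\tau_1,\tau_2,\ldots$, and define
$$\lambda^q(x)_u=\min\{v:f^q_{\tau_v}(p_q(x))=f^q_{\tau_u}(p_q(x))\}.$$
Then $\lambda^q$ is a locally constant map from $\Omega$ to the compact space $\Gamma=\prod_{u\ge0}\{0,\ldots,u\}$. Along a subsequence, the graphs of these maps converge in the Hausdorff metric to a compact set $G\subseteq\Omega\times\Gamma$, which projects onto $\Omega$. Let $\lambda(x)$ be the lexicographically least point of the section $G_x$. This is a Borel function of $x$. Set $g_{\tau_u}(x)=\lambda(x)_u$.

Fix finitely many points $x_i$ and finitely many histories. For every large $q$ in the subsequence, there are points $\tilde x_i$ with two properties. Each $\tilde x_i$ belongs to the same cylinders of these histories as $x_i$, and $\lambda^q(\tilde x_i)$ agrees with $\lambda(x_i)$ on the coordinates of these histories. This proves both (4) and local containment.

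For an infinite history $\omega$, put $g_\omega=\lim_kg_{(T_1,\ldots,T_k)}$. The limit exists because each label changes at most once, and $g_\omega$ is nonzero exactly on $\bigcup_kT_k$. Let $\mathbb C'$ consist of all the $g_\tau$ and $g_\omega$. This class has a Borel parametrization. On any finite set, each $g_\omega$ equals some $g_\tau$, so $\mathbb C'$ is locally contained in $\mathbb C$. The family of targets is $\{g_\omega\}$.

Below, write $\delta_k=5^{-k}$ and $U_k=\bigcup_{l>k}T_l$, so that $\mathcal D(U_k)=\delta_k/4$.

*Proof of (i).* For $k=1,2,\ldots$, let $\hat T_k$ be the depth-$k$ cylinder, disjoint from the earlier choices, that contains the most examples with nonzero labels. Break ties lexicographically, and output the function of the resulting history.

Suppose the first wrong choice is at depth $k$. The output then agrees with the target outside $\bigcup_{l\ge k}(T_l\cup\hat T_l)$, so its error is at most $\frac52\delta_k$. Also, all the nonzero examples in $\hat T_k$ lie in $U_k$. Writing $\#$ for sample counts, we get $\#U_k\ge\#T_k$. This event has probability at most
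$$\mathbb E\,2^{\#U_k-\#T_k}=(1+\delta_k/4-\delta_k/2)^m\le e^{-m\delta_k/4}.$$
The expected error is therefore at most $\frac52\sum_k\delta_ke^{-m\delta_k/4}=O(1/m)$.

*Proof of (ii).* Draw $\omega$ by choosing each $T_k$ uniformly among the available cylinders. Fix $k\ge2$ and the budget $n=5^{k-2}$. Compare the true run with a *reference run* that uses the same unlabeled data and random bits, but has target $g_{(T_1,\ldots,T_{k-1})}$. Given $T_1,\ldots,T_{k-1}$, the reference run is independent of the later cylinders.

A given point lies in $T_k\cup U_k$ with conditional probability at most $\frac43\sum_{l\ge k}\delta_l=\frac53\delta_k$. So, except with probability $1/15$, the reference run requests no label there, and the two runs coincide.

Let $h$ be the reference output, and put $W=\{x\notin T_1\cup\cdots\cup T_{k-1}:h(x)\ne0\}$. The error of $h$ for the target $g_\omega$ is at least
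$$\mathcal D\big(W\triangle(T_k\cup U_k)\big)\ge\mathcal D(W\triangle T_k)-\delta_k/4.$$
Distinct cylinders of depth $k$ have a symmetric difference of measure $2\delta_k$. Hence at most one of them satisfies $\mathcal D(W\triangle T)<\delta_k$, and $T_k$ is that one with probability at most $\frac43\delta_k<1/15$. The true run thus has error at least $\frac34\delta_k$ with probability at least $13/15$.

Let $F_k(\omega)$ be the conditional probability of this last event given $\omega$. By the reverse Fatou lemma, $\mathbb E\limsup_kF_k\ge13/15$. So some fixed $\omega$ has $F_k(\omega)\ge1/2$ for infinitely many $k$. For these $k$, the expected error is at least $\frac38\delta_k=3/(200n)$.

Finally, (i) provides a passive label complexity equal to a constant times $1/\epsilon$ on the family. By (ii), no active label complexity is $o(1/\epsilon)$ throughout the family. Hence there is no activizer. ∎

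Theorems 1 and 2 combine into a characterization.

**Corollary 2.** *Under the 0-1 loss and the standing measurability assumption, every class locally contained in $\mathbb C$ has an activizer if and only if $\mathrm{RD}(\mathbb C)<\infty$.*

For two labels, this condition coincides with PAC learnability. In general it is strictly stronger.

**Corollary 3.** *There is a class of DS dimension $1$, passively learnable with expected error at most $2/(m+1)$ for every distribution and target, that has no activizer. No active algorithm achieves $o(1/\epsilon)$ label complexity for all of its targets and distributions.*

*Proof.* For each finite sequence $\sigma$ of distinct positive integers, define $f_\sigma$ on $\mathbb N$ as follows. If $x$ occurs in $\sigma$, then $f_\sigma(x)$ is the initial segment of $\sigma$ ending at $x$. Otherwise it is the empty sequence. These functions relabel every finite set.

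Suppose they realized a pseudo-cube on two points $x,x'$. Take a longest label $w$ appearing in it, say at $x$. If $x'$ occurs in $w$, then $w$ determines the label at $x'$. If not, the label at $x'$ must be empty, since a nonempty one would be longer than $w$. In both cases a member with label $w$ at $x$ has no neighbor at $x'$, a contradiction. Larger pseudo-cubes restrict to pseudo-cubes on two points, so the DS dimension is $1$.

Apply Theorem 2 to this class. The resulting $\mathbb C'$ also has DS dimension $1$, and the passive bound is the one recalled in the proof of Corollary 1. ∎

## Open Problems

Corollary 2 determines which restrictions on finite patterns guarantee an activizer. It leaves open which individual classes of infinite relabeling dimension have one. A related problem is to classify the optimal active learning rates for infinitely many labels. By Corollary 3, the answer must include the rate $1/n$, which is absent from the binary classification in [9].

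The savings in Theorem 1 depend on how quickly $a_j$ tends to zero and how quickly samples approach these limits. The bound in Lemma 1 is crude, and sharper estimates for classes such as neural networks could give explicit gains. Finally, our inference rule uses exact equality of labels. It would be interesting to know whether a scale-sensitive relabeling dimension can support a similar theorem when real-valued labels are observed only to finite precision.
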